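\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\def\bA{\mathbf A}\def\bB{\mathbf B}\def\bD{\mathbf D}\def\bI{\mathbf I}
\def\bJ{\mathbf J}\def\bM{\mathbf M}\def\bN{\mathbf N}\def\bO{\mathbf O}
\def\bP{\mathbf P}\def\bQ{\mathbf Q}\def\bT{\mathbf T}\def\bV{\mathbf V}
\def\bW{\mathbf W}\def\bX{\mathbf X}
\def\Ga{\boldsymbol\Gamma}\def\La{\boldsymbol\Lambda}
\def\Om{\boldsymbol\Omega}\def\Si{\boldsymbol\Sigma}
\def\cF{\mathcal F}\def\cI{\mathcal I}\def\cL{\mathcal L}
\def\cS{\mathcal S}\def\cW{\mathcal W}
\def\mE{\mathbb E}\def\mR{\mathbb R}
\def\la{\lambda}\def\vep{\varepsilon}\def\ii{\mathrm i}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\title{Design-Free Efficiency Bounds for Minimum Distance Estimation in Poisson Regression}
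\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Kim's minimum distance estimator for Poisson regression depends on an unspecified $n\times p$ weight matrix. This paper asks whether that matrix can always be chosen so that the loss of efficiency relative to maximum likelihood is bounded. The weights that are optimal in linear regression fail: their worst-case efficiency is zero. We construct weights from a matrix Riccati equation for which the asymptotic standard error of every linear combination of the coefficients is at most twice that of maximum likelihood, for every design, dimension, and true parameter. These weights can be estimated from the data. For one prescribed linear combination, an efficiency of $80\%$ is always attainable. A design-free bound also holds when the distance is built from the probability mass function.
\end{abstract}

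\section{Introduction}
In Poisson regression, the logarithm of the expected count is a linear function of $p$ predictors. The maximum likelihood (ML) estimator is efficient, but its influence function is unbounded in the response. An estimator with bounded influence must give up some efficiency, and its user needs to know how much. Since the shape of the Poisson distribution changes with its rate, the answer can depend on both the design and the unknown parameter.

\citet{Kim} introduced minimum distance (MD) estimators for this model. At each count $k$, the deviations between the observed indicators and the modeled distribution function (df), or probability mass function (pmf), are pooled over the $n$ observations through an $n\times p$ weight matrix $\bD$. The pooled deviations are then squared and summed over $k$. Kim places regularity conditions on $\bD$ but does not select it, and proves no bound on the efficiency. This leaves a natural question: is there an absolute constant $C$ such that every design admits a matrix $\bD$ whose asymptotic covariance is at most $C$ times the inverse Fisher information?

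We show that there is. For the df distance one can take $C=4$, however large $p$ is and however small, large, or dispersed the rates are (Theorem \ref{thm:main}). If only one linear combination of the coefficients is of interest, the constant falls to $5/4$ (Theorem \ref{thm:contrast}). Neither constant can be lowered below $\pi/3$. Good weights must depend on the design as a whole: every rule that weights an observation by a function of its own predictor and the true parameter has worst-case efficiency zero (Theorem \ref{thm:fail}).

Section \ref{sec:review} reviews earlier work, and Section \ref{sec:setup} defines the efficiency and proves the negative results. Sections \ref{sec:contrast} and \ref{sec:main} construct the weights for one linear combination and for the whole parameter, respectively. Section \ref{sec:feasible} treats estimated weights. Section \ref{sec:pmf} extends the main result to the pmf distance.

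\section{Efficiency of MD estimation}
\subsection{Selection of the weight matrix}\label{sec:review}
The closest earlier result is due to \citet{KD}, who showed that weights proportional to the design are optimal for the Cram\'er--von Mises type estimator in linear regression; see also \citet[Chapter 5]{Koul}. With $\bD=\bX(\bX'\bX)^{-1/2}$, the asymptotic covariance is a scalar multiple of $(\bX'\bX)^{-1}$, so the efficiency is free of the design. That argument needs identically distributed residuals. Kim's distance pools raw counts, and two observations interact to the extent that their distributions overlap. We know of no earlier bound for this situation that is uniform over designs. The guarantee we seek is of the type that \citet{HL} obtained, uniformly over error distributions, for the Wilcoxon test.

The optimal weighting of \citet{Hansen} does not answer the question, because it requires a general quadratic form in the moment conditions. Here a single matrix of rank at most $p$ must serve all $k$. The difficulty is also absent from the robust estimators of \citet{CR}, \citet{GB}, and \citet{VY}. They can be tuned to high efficiency, but their criteria or estimating equations treat each observation separately.

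Several of our tools are borrowed. Section \ref{sec:contrast} uses symmetric matrix scaling \citep{Sinkhorn,MO}. Lemma \ref{lem:ric}, which replaces scaling when $p$ directions must be handled together, combines shorted operators \citep{AT} with the monotone iteration familiar from stochastic Riccati equations \citep{Wonham}. It uses the representation behind the complete Pick property of Sobolev kernels \citep{Quiggin,AM}. The continuity argument in Lemma \ref{lem:reg} follows the use of Thompson's metric for Riccati maps; see \citet{GQ}.

\subsection{The efficiency and its limitations}\label{sec:setup}
Let $Y_1,\dots,Y_n$ be independent Poisson variables with rates $\la_i=e^{x_i'\beta_0}$, where the $n\times p$ matrix $\bX$ with rows $x_i'$ has rank $p$. Put $\La=\diag(\la_i)$ and $\bV=\La^{1/2}\bX$, so that the Fisher information is $\bJ=\bV'\bV$. Let $f(k;\la)$ and $F(k;\la)$ be the Poisson pmf and df. Following \citet{Kim}, define
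\[
\big(\cI(y,k),H(k,\la)\big)=
\begin{cases}
\big(\mathrm I(y\le k),F(k;\la)\big),&\text{if }\cF=F,\\
\big(\mathrm I(y=k),f(k;\la)\big),&\text{if }\cF=f.
\end{cases}
\]
For a real $n\times p$ matrix $\bD$ with rows $d_i'$, the distance function is
\[
\cL(\beta)=\sum_{k=0}^\infty\|\cW(k,\beta)\|^2,\qquad
\cW(k,\beta)=\sum_{i=1}^n d_i\{\cI(Y_i,k)-H(k,e^{x_i'\beta})\}.
\]
Its minimizers are unchanged if $\bD$ is rescaled or multiplied on the right by an orthogonal matrix. These operations can give every column unit length, so we need not impose Kim's normalization $\sum_i d_{ij}^2=1$.

Write $\partial H$ for the derivative in $\la$; in particular $\partial F=-f$. Let
\[
\Ga(k)=\sum_i\la_i\,\partial H(k,\la_i)\,d_ix_i',\quad
\bW=\sum_k\Ga(k)'\Ga(k),\quad
S=\sum_k\Ga(k)'\cW(k,\beta_0).
\]
The MD estimator has the linearization $\beta_0+\bW^{-1}S$ (see Section \ref{sec:feasible}). With $\Om=\Cov(S)$, its asymptotic covariance and its efficiency in the worst direction are
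\[
\Si(\bD)=\bW^{-1}\Om\bW^{-1},\qquad
\operatorname{eff}(\bD)=\min_{c\ne0}\frac{c'\bJ^{-1}c}{c'\Si(\bD)c}.
\]
We set $\operatorname{eff}(\bD)=0$ if $\bW$ is singular. The covariance between $S$ and the likelihood score is $\bW$, and hence $\Si(\bD)\succeq\bJ^{-1}$. Here $\succeq$ is the positive semidefinite (psd) order.

\begin{rem}
The matrix $\Om_n$ of \citet[Section 2.4]{Kim} omits the covariances between the indicators of one observation at different values of $k$. We use the full covariance of $S$.
\end{rem}

For a direction $\theta\in\mR^p$, we write throughout
\begin{equation}\label{eq:gamma}
z=\bV\theta,\qquad
\gamma(k)=\Ga(k)\theta=\sum_i\partial H(k,\la_i)\sqrt{\la_i}\,d_iz_i.
\end{equation}
Sequences carry the $\ell^2$ norm and matrices the operator norm. Then $\theta'\bJ\theta=\|z\|^2$, $\theta'\bW\theta=\|\gamma\|^2$, and
\begin{equation}\label{eq:omega}
\theta'\Om\theta=\sum_i\Var\Big\{\sum_k d_i'\gamma(k)\,\cI(Y_i,k)\Big\}.
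\end{equation}
The overlap of two Poisson distributions is measured by
\[
\kappa(s,t)=\sum_kf(k;s)f(k;t)=e^{-s-t}I_0(2\sqrt{st}),
\]
where $I_0$, and later $K_0$ and $J_0$, are the usual Bessel functions. We need the following standard variance bounds; compare \citet{HP}.

\begin{lem}\label{lem:var}
Let $Y$ be Poisson with rate $\la$, let $\phi$ be bounded, and put $g(k)=\Delta\phi(k)=\phi(k+1)-\phi(k)$. Then
\[
\la\{\mE g(Y)\}^2\le\Var\phi(Y)\le\frac\la2\big[\{\mE g(Y)\}^2+\mE g^2(Y)\big]\le\la\,\mE g^2(Y).
\]
\end{lem}
\begin{proof}
Let $q_m=\la^m\{\mE\Delta^mg(Y)\}^2/m!$. Parseval's identity for the Charlier polynomials gives $\mE g^2(Y)=\sum_{m\ge0}q_m$ and $\Var\phi(Y)=\la\sum_{m\ge0}q_m/(m+1)$.
\end{proof}

Consider first the one-sample setup, where $p=1$ and $x_i=1$. For $\cF=F$, the definitions give
\[
\operatorname{eff}(\bD)=\frac{(\sum_id_i)^2}{n\sum_id_i^2}\cdot
\frac{\la\,\kappa(\la,\la)^2}{\Var F(Y_1-1;\la)}.
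\]
The first factor is at most one. As $\la\to\infty$, we have $\la\kappa(\la,\la)^2\to1/(4\pi)$, and $F(Y_1-1;\la)$ converges in law to a uniform variable. The second factor therefore tends to $3/\pi$, and no design-free guarantee can exceed this value.

In regression, simple weights can do far worse. The next theorem covers $\bD=\bX(\bX'\bB\bX)^{-1/2}$ for every positive definite $\bB$, and any reweighting of its rows by a fixed function of the rate.

\begin{thm}\label{thm:fail}
Let $\cF\in\{F,f\}$, $p=1$, and $\beta_0=1$. For every function $\omega$, the infimum over designs of the efficiency of the weights $d_i\propto\omega(x_i)$ is zero.
\end{thm}
\begin{proof}
As $\la\to\infty$, each coordinate of $\partial H(\cdot,\la)$ decays exponentially, while its norm is at least of order $1/\la$. Hence the normalized sequences tend weakly to zero in $\ell^2$. Given an integer $m$ and $\vep>0$, we can thus choose $m^2+1$ positive points $x_b$, with rates $\la_b=e^{x_b}$, such that the unit vectors $e_b=\partial H(\cdot,\la_b)/\|\partial H(\cdot,\la_b)\|$ have pairwise inner products of modulus at most $\vep$.

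Put $h_b=\omega(x_b)\|\partial H(\cdot,\la_b)\|/x_b$. If all $h_b$ vanish, the efficiency is zero. Otherwise relabel the points and rescale $\omega$ so that $h_0=1\ge|h_b|$ for $1\le b\le m^2$. Repeat $x_b$ exactly $n_b$ times, and let $\nu_b=n_b\la_bx_b^2$. For large $N$, the $n_b$ can be chosen so that $|\nu_0/N-m|\le\vep$ and $|\nu_b/N-1|\le\vep$ for $b\ge1$.

We have $\Ga=\sum_b\nu_bh_be_b$. Since $\mE\Delta\phi(Y)$ is the derivative of $\mE\phi(Y)$ in $\la$, the lower bound in Lemma \ref{lem:var} gives $\Om\ge\nu_0\langle e_0,\Ga\rangle^2$. Up to terms that are $O(\vep)$ for fixed $m$, it follows that $\bW/N^2\le2m^2$, $\Om/N^3\ge m^3$, and $\bJ/N\ge m^2$. Therefore $\operatorname{eff}(\bD)=\bW^2/(\bJ\Om)\le4/m+O(\vep)$. Let $\vep\to0$ and then $m\to\infty$.
\end{proof}

\subsection{Weights for one linear combination}\label{sec:contrast}
In the rest of Section 2 we take $\cF=F$. The failure in Theorem \ref{thm:fail} arises because observations with similar rates reinforce one another. For one linear combination, matrix scaling removes this effect.

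\begin{lem}\label{lem:root}
For each $k\ge0$ there is a sequence $g$ with $\|g\|^2<3/2$ such that $f(k;\la)\le\{\mE_\la g(Y)\}^2$ for all $\la>0$.
\end{lem}
\begin{proof}
Let $g_j(y)=\binom{2j}{j}^{-1/2}\binom yj2^{j-y}$. Then $\mE_\la g_j(Y)=\la^je^{-\la/2}/\sqrt{(2j)!}$, whose square is $f(2j;\la)$. For $j\ge1$,
\[
\{\mE_\la g_j(Y+1)\}^2=\frac{(j+\la/2)^2\la^{2j-2}e^{-\la}}{(2j)!}\ge f(2j-1;\la),
\]
because $(j+\la/2)^2\ge2j\la$. It remains to bound $\|g_j\|$. The Legendre polynomials satisfy
\begin{align*}
\sum_{m\ge0}\binom{m+j}{j}^2x^m&=(1-x)^{-j-1}P_j\Big(\frac{1+x}{1-x}\Big),\\
P_j\Big(\frac{y+y^{-1}}2\Big)&=4^{-j}\sum_{r=0}^j\binom{2r}{r}\binom{2j-2r}{j-r}y^{j-2r}.
\end{align*}
Take $x=1/4$ and $y=3$. Vandermonde's identity gives $\binom{2r}r\binom{2j-2r}{j-r}\le\binom{2j}j$, and so
\[
\|g_j\|^2=\frac43\binom{2j}j^{-1}\sum_{r=0}^j\binom{2r}r\binom{2j-2r}{j-r}9^{-r}<\frac43\cdot\frac98=\frac32.\qedhere
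\]
\end{proof}

\begin{thm}\label{thm:contrast}
For every $\bX$, $\beta_0$, and $c\ne0$, there is an $n\times p$ matrix $\bD$ with nonsingular $\bW$ such that $c'\Si(\bD)c\le\frac54\,c'\bJ^{-1}c$.
\end{thm}
\begin{proof}
Take $\theta=\bJ^{-1}c$, so that $\|z\|^2=c'\bJ^{-1}c$, and write $\kappa_{ih}=\kappa(\la_i,\la_h)>0$. Using only the indices with $z_i\ne0$, minimize
\[
\frac12\sum_{i,h}\kappa_{ih}y_iy_h-\sum_iz_i^2\log y_i
\]
over the positive orthant. The function diverges at the boundary and at infinity, so a minimizer exists, and it satisfies $y_i\sum_h\kappa_{ih}y_h=z_i^2$. Put $a_i=y_i/z_i$, with $a_i=y_i=0$ when $z_i=0$, and $\bT=(\kappa_{ih}a_ia_h)$. Then $\bT z=z$. Moreover $\bT\preceq\bI$, since the quadratic form of $\bI-\bT$ at the vector $(\xi_iz_i)$ is $\frac12\sum_{i,h}\kappa_{ih}y_iy_h(\xi_i-\xi_h)^2$.

As $\bT$ is the Gram matrix of the sequences $a_if(\cdot;\la_i)$, we obtain $\sum_ia_i^2\{\mE g(Y_i)\}^2\le\|g\|^2$ for all $g\in\ell^2$. Lemma \ref{lem:root} then yields $\sum_ia_i^2f(k;\la_i)<3/2$ for every $k$.

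Let $\bW_1$, $\Om_1$, and $\gamma$ correspond to the single column of weights $a_i/\sqrt{\la_i}$. Then $\bW_1\theta=\bV'\bT z=c$, $\|\gamma\|^2=\|z\|^2$, and $a_i\mE\gamma(Y_i)=-z_i$. By (\ref{eq:omega}) and Lemma \ref{lem:var},
\begin{equation}\label{eq:strict}
\theta'\Om_1\theta\le\frac12\|z\|^2+\frac12\sum_k\gamma(k)^2\sum_ia_i^2f(k;\la_i)<\frac54\|z\|^2.
\end{equation}

It remains to make $\bW$ nonsingular. Let $\theta_1,\dots,\theta_r$ be a basis of $\ker\bW_1$, where $r\le p-1$. Append the columns $\vep\bX\theta_j$, with $0<\vep\le1$, and fill any remaining columns with zeros. This gives $\bW_\vep=\bW_1+\vep^2\bW_2$. The row of $\Ga(k)$ produced by $\bX\theta_j$ sums over $k$ to $-\theta_j'\bJ$. Thus a vector $\eta$ in the kernels of both $\bW_1$ and $\bW_2$ satisfies $\eta'\bJ\eta=0$, which shows that $\bW_1+\bW_2$ is positive definite.

Let $\theta_\vep=\bW_\vep^{-1}c$. The relations $\bW_\vep(\theta_\vep-\theta)=-\vep^2\bW_2\theta$ and $\bW_\vep\succeq\vep^2(\bW_1+\bW_2)$ show that $\theta_\vep$ is bounded and that $(\theta_\vep-\theta)'\bW_1(\theta_\vep-\theta)=O(\vep^2)$. Consequently each sequence $d_i'\Ga(\cdot)\theta_\vep$ converges in $\ell^2$ to $a_i\gamma/\sqrt{\la_i}$ as $\vep\to0$. By (\ref{eq:omega}), $c'\Si(\bD)c=\theta_\vep'\Om\theta_\vep\to\theta'\Om_1\theta$, and (\ref{eq:strict}) completes the proof.
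\end{proof}

\subsection{Weights for the whole parameter}\label{sec:main}
The preceding proof found a contraction $\bT$ that fixes one vector $z$. We now need one that fixes the whole column space of $\bV$, using only $p$ columns of weights. We solve this problem exactly for kernels of the form
\[
G(s,t)=u(s\wedge t)\,w(s\vee t),
\]
and afterwards compare one such kernel with $\kappa$.

Let $u$ and $w$ be positive on $[s_0,\infty)$, with $w/u$ nonincreasing, and let $s_1,\dots,s_n\ge s_0$. Define
\[
\alpha=\frac{w(s_0)}{u(s_0)},\qquad
\rho_i=\frac{w(s_i)}{\alpha\,u(s_i)}\in(0,1],\qquad
\bM=\big(\min(1-\rho_i,1-\rho_h)\big)_{i,h}.
\]
For positive definite $\bB$, put $\cS(\bB)=\bB-\bB\bX(\bX'\bB\bX)^{-1}\bX'\bB$. With $\circ$ denoting the entrywise product, consider the Riccati equation
\begin{equation}\label{eq:ric}
\bB=\diag(\la_i\rho_i)+\bM\circ\cS(\bB).
\end{equation}
We repeatedly use two facts. The entrywise product of psd matrices is psd (Schur's theorem). Also, $(\min(y_i,y_h))$ is psd when all $y_i\ge0$, being the Gram matrix of the indicators of $[0,y_i]$.

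\begin{lem}\label{lem:ric}
Iterating the right side of (\ref{eq:ric}) from $\diag(\la_i\rho_i)$ converges to a solution with $\diag(\la_i\rho_i)\preceq\bB\preceq\La$. Let $a_i'$ be the rows of
\[
\bA=\diag\Big(\frac{\sqrt\alpha}{w(s_i)\sqrt{\la_i}}\Big)\,\bB\bX(\bX'\bB\bX)^{-1/2},
\]
and let $\bT=(G(s_i,s_h)\,a_i'a_h)$. Then the following hold.
\begin{itemize}
\item[(i)] $0\preceq\bT\preceq\bI$ and $\bT\bV=\bV$.
\item[(ii)] For $z=\bV\theta$ and all real $\ell_i,\psi_i$,
\[
\sum_{i,h}T_{ih}z_iz_h\big(\ell_i+\ell_h+|\psi_i-\psi_h|\big)\ge2\sum_i\ell_iz_i^2.
\]
\item[(iii)] If $(\varphi_i\varphi_h)\preceq C\,(G(s_i,s_h))$, then $\sum_i\varphi_i^2a_ia_i'\preceq C\bI$.
\end{itemize}
\end{lem}
\begin{proof}
Since $y'\cS(\bB)y=\min_\theta(y-\bX\theta)'\bB(y-\bX\theta)$, the map $\cS$ is monotone, $0\preceq\cS(\bB)\preceq\bB$, and $\cS(\bB)\bX=0$. The iterates therefore increase. They stay below $\La$ because $\diag(\la_i\rho_i)+\bM\circ\La=\La$. Hence they converge, and the limit solves (\ref{eq:ric}).

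Put $\bQ=\La-\cS(\bB)$. By (\ref{eq:ric}),
\[
\bQ-\bM\circ\bQ=\bB-\cS(\bB)=\bB\bX(\bX'\bB\bX)^{-1}\bX'\bB.
\]
Since $(1-M_{ih})^{-1}=\alpha\,G(s_i,s_h)/\{w(s_i)w(s_h)\}$, solving for $\bQ$ entry by entry gives
\[
\bT=\La^{-1/2}\bQ\La^{-1/2}=\bI-\La^{-1/2}\cS(\bB)\La^{-1/2}.
\]
This proves (i).

In (ii), the terms in $\ell$ sum to $2\sum_i\ell_iz_i^2$ because $\bT z=z$. We may assume $\psi_i\ge0$. With $\bN=(\min(\psi_i,\psi_h))$, we have $|\psi_i-\psi_h|=\psi_i+\psi_h-2N_{ih}$, so the other terms sum to $2z'\{\bN\circ(\bI-\bT)\}z\ge0$.

For (iii), Schur's theorem gives $\diag(\varphi_i)\bA\bA'\diag(\varphi_i)\preceq C\bT\preceq C\bI$. Thus $\|\diag(\varphi_i)\bA\|^2\le C$, which is the claim.
\end{proof}

For the rest of Section 2, choose
\begin{equation}\label{eq:choice}
s_0=\tfrac13,\qquad s_i=\la_i+\tfrac13,\qquad
u(s)=I_0(2\sqrt s),\qquad w(s)=2K_0(2\sqrt s),
\end{equation}
and define the weights
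\begin{equation}\label{eq:D}
\bD^*=\La^{-1/2}\bA=\diag\Big(\frac{\sqrt\alpha}{\la_i\,w(s_i)}\Big)\,\bB\bX(\bX'\bB\bX)^{-1/2}.
\end{equation}
With dots denoting derivatives, $u$ and $w$ solve $\frac{d}{ds}(s\dot y)=y$ on $(0,\infty)$, and $s(\dot uw-u\dot w)=1$. Put
\[
\ell(s)=-\frac{s\dot w}{w}-\frac{s\dot u}{u},\qquad
\psi(s)=-\frac{s\dot w}{w}+\frac{s\dot u}{u}=\frac1{uw}.
\]
The next lemma is the reason for the shift by $1/3$.

\begin{lem}\label{lem:bessel}
On $[1/3,\infty)$, we have $\ell\ge1/2$, and $\psi$ is increasing.
\end{lem}
\begin{proof}
With $\gamma_E$ denoting Euler's constant, the series
\[
u(s)=\sum_{k\ge0}\frac{s^k}{k!^2},\qquad
w(s)=\sum_{k\ge0}\Big(2\sum_{j=1}^k\frac1j-2\gamma_E-\log s\Big)\frac{s^k}{k!^2}
\]
give $u=1.3621\ldots$, $s\dot u=0.3920\ldots$, and $w=0.6778\ldots$ at $s=1/3$. Hence $\ell=1/(uw)-2s\dot u/u=0.507\ldots>1/2$ at that point.

Let $x=2\sqrt s$ and $P(x)=xI_0(x)K_0(x)$, so that $\ell=\frac12-x\dot P/(2P)$. Thus $\dot P(2/\sqrt3)<0$. The large-argument expansions of the Bessel functions give $\dot P(x)\to0$ as $x\to\infty$. Both $\sqrt xI_0$ and $\sqrt xK_0$ solve $\ddot y=qy$ with $q=1-1/(4x^2)$, so their product satisfies
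\[
\dddot P=4q\dot P+2\dot qP.
\]
For $x\ge2/\sqrt3$, the functions $q$, $\dot q$, and $P$ are positive. Therefore $\dot P$ has no positive local maximum there, and so $\dot P\le0$. This proves $\ell\ge1/2$. Finally, $s\dot\psi=\ell\psi>0$.
\end{proof}

\begin{lem}\label{lem:W}
The weights $\bD^*$ satisfy $\bW\succeq\frac5{12}\bJ$.
\end{lem}
\begin{proof}
Let $j_s(r)=J_0(2\sqrt{sr})$. Formulas 6.633.2 and 6.541.1 of \citet{GR} give, for $s,t,q>0$,
\begin{equation}\label{eq:hankel}
\int_0^\infty e^{-r}j_sj_t\,dr=\kappa(s,t),\qquad
\int_0^\infty\frac{j_sj_t}{q+r}\,dr=G(qs,qt).
\end{equation}
Differentiate the second identity at $q=1$. As $\psi$ is increasing, we obtain for $s,t\ge1/3$
\[
\int_0^\infty\frac{j_sj_t}{(1+r)^2}\,dr=\tfrac12G(s,t)\big\{\ell(s)+\ell(t)+|\psi(s)-\psi(t)|\big\}.
\]
Put $m(r)=\|\sum_ij_{s_i}(r)a_iz_i\|^2$. Lemma \ref{lem:ric}(i)--(ii) and Lemma \ref{lem:bessel} now yield
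\begin{equation}\label{eq:moments}
\int_0^\infty\frac{m(r)}{1+r}\,dr=\|z\|^2,\qquad
\int_0^\infty\frac{m(r)}{(1+r)^2}\,dr\ge\frac12\|z\|^2.
\end{equation}

By (\ref{eq:gamma}), $\gamma=-\sum_if(\cdot;\la_i)a_iz_i$. Convolution with the pmf $f(\cdot;1/3)$ replaces each $\la_i$ by $s_i$ and does not increase the $\ell^2$ norm. Hence (\ref{eq:hankel}) gives $\|\gamma\|^2\ge\int_0^\infty e^{-r}m(r)\,dr$. Furthermore,
\[
e^{-r}\ge\frac{1-r/6}{(1+r)^2}=\frac{7/6}{(1+r)^2}-\frac{1/6}{1+r},\qquad r\ge0.
\]
This is trivial for $r\ge6$. On $[0,6)$, the logarithmic derivative of $(1+r)^2e^{-r}/(1-r/6)$ has the sign of $r^2-6r+7$. It thus suffices to check $r=0$, where the ratio is $1$, and $r=3+\sqrt2$, where it exceeds $1.3$. Together with (\ref{eq:moments}), this gives $\|\gamma\|^2\ge(\frac7{12}-\frac16)\|z\|^2$.
\end{proof}

\begin{lem}\label{lem:Om}
The weights $\bD^*$ satisfy $\Om\preceq\frac53\bW$.
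\end{lem}
\begin{proof}
By (\ref{eq:omega}) and Lemma \ref{lem:var}, $\theta'\Om\theta\le\sum_k\sum_if(k;\la_i)\{a_i'\gamma(k)\}^2$. It is therefore enough to show that
\begin{equation}\label{eq:Nk}
\sum_if(k;\la_i)a_ia_i'\preceq\tfrac53\bI\qquad\text{for every }k.
\end{equation}
Consider the inner product $\langle\varphi,\phi\rangle_G=\int_0^\infty(\varphi\phi+s\dot\varphi\dot\phi)\,ds$. Integration by parts gives $\langle\varphi,G(\cdot,t)\rangle_G=\varphi(t)$ for bounded Lipschitz $\varphi$. By the Cauchy--Schwarz inequality, Lemma \ref{lem:ric}(iii) applies with $\varphi_i=\varphi(s_i)$ and $C=\langle\varphi,\varphi\rangle_G$. Taking $\varphi(s)=\chi((s-\frac13)\vee0)$, we obtain $\sum_i\chi(\la_i)^2a_ia_i'\preceq C(\chi)\bI$, where
\[
C(\chi)=\tfrac13\chi(0)^2+\int_0^\infty\big\{\chi^2+(\la+\tfrac13)\dot\chi^2\big\}\,d\la.
\]
Each of the following choices satisfies $\chi(\la)^2\ge f(k;\la)$:
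\[
\begin{array}{lll}
k=0:&\chi=e^{-\la/2},&C(\chi)=\frac13+1+\frac13=\frac53;\\[4pt]
k=1:&\chi=\frac12(1+\la)e^{-\la/2},&C(\chi)=\frac1{12}+\frac54+\frac5{24}=\frac{37}{24};\\[4pt]
k\ge2:&\chi=\sqrt{f(k;\la)},&C(\chi)=1+\frac14+\frac1{12(k-1)}\le\frac43.
\end{array}
\]
This proves (\ref{eq:Nk}).
\end{proof}

These lemmas answer the question of the introduction.

\begin{thm}\label{thm:main}
Let $\cF=F$. For all $n\ge p\ge1$, every design $\bX$ of rank $p$, and every $\beta_0\in\mR^p$, the $n\times p$ weight matrix (\ref{eq:D}) satisfies
\[
\bJ^{-1}\preceq\Si(\bD^*)\preceq4\,\bJ^{-1}.
\]
\end{thm}
\begin{proof}
The lower bound holds for all weights. Lemmas \ref{lem:Om} and \ref{lem:W} give $\Si(\bD^*)\preceq\frac53\bW^{-1}\preceq\frac53\cdot\frac{12}5\,\bJ^{-1}$.
\end{proof}

\begin{rem}
The number of columns cannot be reduced. When $\beta_0=0$, every $\Ga(k)$ is a multiple of $\bD'\bX$, so fewer than $p$ columns make $\bW$ singular.
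\end{rem}

\subsection{Asymptotic normality with estimated weights}\label{sec:feasible}
The matrix $\bD^*$ depends on $\beta_0$. Write $\bD^*(\beta)$, with rows $d_i(\beta)'$, for the same construction at $\beta$. We show that a preliminary estimator can be substituted without changing the limit law. The assumptions are as follows.
\begin{itemize}
\item[\textbf{(b.1)}] The dimension $p$ and the parameter $\beta_0$ are fixed, the $x_i$ are uniformly bounded, and the smallest eigenvalue of $\bX'\bX/n$ is bounded away from zero.
\item[\textbf{(b.2)}] The preliminary estimator $\widetilde\beta$ takes values in $n^{-1/2}\mathbb Z^p$, and $\widetilde\beta-\beta_0=O_p(n^{-1/2})$.
\end{itemize}
Any $\sqrt n$-consistent estimator satisfies (b.2) after rounding, a device due to Le Cam; see \citet[Section 5.7]{vdV}.

\begin{lem}\label{lem:reg}
Under (b.1), there is a constant $C$, free of $n$, such that for $\|\beta-\beta_0\|\le1$,
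\[
\max_i\|d_i(\beta)\|\le Cn^{-1/2},\qquad
\|\bD^*(\beta)-\bD^*(\beta_0)\|\le C\|\beta-\beta_0\|^{1/2}.
\]
\end{lem}
\begin{proof}
The quantities $\la_i$, $\rho_i$, and $G_{ih}=G(s_i,s_h)$ are bounded above and away from zero. Let $v_h'$ be the rows of $\bV$, fix $i$, and put $\bP=\sum_hG_{ih}a_hv_h'$. The identity $\bT\bV=\bV$ gives $\bP'a_i=v_i$.

Let $N_{hl}=1-G_{ih}G_{il}/(G_{ii}G_{hl})$. Substituting the form of $G$ shows that $N_{hl}=0$ when $s_h$ and $s_l$ lie on opposite sides of $s_i$, and that $N_{hl}=\min(N_{hh},N_{ll})\ge0$ otherwise. Thus $\bN$ is psd, $\bN\circ\bT\preceq\bN\circ\bI$, and
\[
\|\bP\theta\|^2=G_{ii}\,z'(\bT-\bN\circ\bT)z\ge\sum_h\frac{G_{ih}^2}{G_{hh}}z_h^2\ge\frac nC\|\theta\|^2.
\]
Since $\bP$ is square, the first claim follows.

Let $(\bB,\bM)$ and $(\widetilde\bB,\widetilde\bM)$ correspond to $\beta_0$ and $\beta$. The indicators whose Gram matrices are $\bM$ and $\widetilde\bM$ differ in $L^2$ by $O(\|\beta-\beta_0\|^{1/2})$. Entrywise multiplication by a matrix $(\langle\xi_i,\eta_h\rangle)$ has norm at most $\max_i\|\xi_i\|\max_h\|\eta_h\|$. Hence
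\[
\widetilde\bB\preceq\diag(\la_i\rho_i)+\bM\circ\cS(\widetilde\bB)+\delta\bI,\qquad
\delta=C\|\beta-\beta_0\|^{1/2}.
\]
Let $\tau$ be the least number with $\widetilde\bB\preceq\tau\bB$. As $\cS$ is monotone and homogeneous,
\[
\widetilde\bB\preceq\tau\bB-(\tau-1)\diag(\la_i\rho_i)+\delta\bI.
\]
Minimality of $\tau$ forces $(\tau-1)\min_i\la_i\rho_i\le\delta$. Exchanging $\beta$ and $\beta_0$, we conclude that $\|\widetilde\bB-\bB\|=O(\delta)$. The second claim follows from (\ref{eq:D}), because $\bX'\bB\bX/n$ is uniformly positive definite.
\end{proof}

\begin{thm}\label{thm:feasible}
Assume (b.1) and (b.2). Let $\widehat\beta$ minimize $\cL$, with $\cF=F$ and weights $\bD^*(\widetilde\beta)$, over $\|\beta-\widetilde\beta\|\le n^{-1/4}$. Then
\[
\Si_n^{-1/2}(\widehat\beta-\beta_0)\Rightarrow N(0,\bI),\qquad
\Si_n=\Si(\bD^*(\beta_0))\preceq4\,\bJ^{-1}.
\]
\end{thm}
\begin{proof}
Let $\cW,\Ga,\bW,S$ use the weights $\bD^*(\beta_0)$, and let $\widetilde\cW,\widetilde\Ga$ use $\bD^*(\widetilde\beta)$. For nonrandom weights, $\cW(\cdot,\beta_0)$ is linear in the weights, and its expected squared norm is at most $\sum_i\la_i\|d_i\|^2$. With probability arbitrarily close to one, $\widetilde\beta$ lies in a nonrandom set of boundedly many points within $O(n^{-1/2})$ of $\beta_0$. Lemma \ref{lem:reg} and a union bound therefore give
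\[
\|\cW(\cdot,\beta_0)\|=O_p(1),\qquad
\|\widetilde\cW(\cdot,\beta_0)-\cW(\cdot,\beta_0)\|=o_p(1).
\]
The first two $\la$-derivatives of $F(\cdot;\la)$ are bounded in $\ell^2$. By Lemma \ref{lem:reg} again, $\|\widetilde\Ga-\Ga\|=o_p(\sqrt n)$, and the second derivative of $\widetilde\cW$ in $\beta$ is $O_p(\sqrt n)$ on the ball. Uniformly on the ball, we thus have in $\ell^2$
\[
\widetilde\cW(\cdot,\beta)=\cW(\cdot,\beta_0)-\Ga(\cdot)(\beta-\beta_0)+o_p(1+\sqrt n\|\beta-\beta_0\|).
\]

Lemma \ref{lem:W} gives $\bW\succeq n\bI/C$. The squared norm of the linear part is minimized at $\bar\beta=\beta_0+\bW^{-1}S=\beta_0+O_p(n^{-1/2})$, and exceeds its minimum by $(\beta-\bar\beta)'\bW(\beta-\bar\beta)$. Both $\beta_0$ and $\bar\beta$ lie in the ball with probability tending to one. Comparing $\widehat\beta$ with $\beta_0$ gives $\widehat\beta-\beta_0=O_p(n^{-1/2})$. Comparing it with $\bar\beta$ then gives $\widehat\beta-\bar\beta=o_p(n^{-1/2})$.

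Finally, $\sqrt n\,\bW^{-1}S$ is a sum of independent centered vectors, the $i$th being bounded by $\sqrt n\|\bW^{-1}\|\|d_i\|\sum_k\|\Ga(k)\|=O(n^{-1/2})$. Its covariance $n\Si_n$ lies between $n\bJ^{-1}$ and $4n\bJ^{-1}$, so the Lindeberg--Feller theorem applies.
\end{proof}

\begin{rem}
Suppose that any fixed design and fixed weights with nonsingular $\bW$ are replicated $N$ times. For either choice of $\cF$, the same expansion shows that the local minimizer near $\beta_0$ is asymptotically normal with covariance $\Si(\bD)/N$. This gives the asymptotic meaning of Theorems \ref{thm:fail}, \ref{thm:contrast}, and \ref{thm:pmf}. We make no claim about distant minima of $\cL$.
\end{rem}

\section{Extension to the pmf distance}\label{sec:pmf}
\subsection{Rotating weights}
Now let $\cF=f$. Since $\partial f(k;\la)=f(k-1;\la)-f(k;\la)$, the contributions of neighboring rates to $\gamma$ can cancel when the weights vary slowly. We prevent this by rotating the weights as the rate increases. Throughout this section, $C$ and $c_0$ denote positive absolute constants, and $C$ may change from line to line.

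Let $t_0\ge2$ be an integer to be fixed later, and put $t_i=(4\la_i+t_0^2)^{1/2}$. Take $a_i$ from Lemma \ref{lem:ric}, applied to the points $t_i$ with $u(t)=e^t$ and $w(t)=e^{-t}$. Thus $G(t,\tau)=e^{-|t-\tau|}$.

For $p\ge2$, let $\bO(t)$ be block diagonal, with $2\times2$ blocks that rotate through the angle $3t$. If $p$ is odd, include one $3\times3$ block, the product of rotations through $3t$ and $6t$ about perpendicular axes. The constant Fourier coefficient of this block is the product of the projections onto the two axes, which is zero. Hence
\[
\bO(t)=\sum_{\omega\in\{\pm3,\pm6,\pm9\}}e^{\ii\omega t}\bO_\omega,\qquad\|\bO_\omega\|\le1.
\]
Put $b_i=\bO(t_i)a_i$. For $p=1$, we use either $b_i=a_i\cos3t_i$ for all $i$, or $b_i=a_i\sin3t_i$ for all $i$. Write $\widehat b(\xi)=\sum_ie^{\ii\xi t_i}b_iz_i$, and define $\widehat a$ likewise.

\begin{lem}\label{lem:rot}
With a suitable choice when $p=1$, we have, for every integer $r$ and every $z=\bV\theta$,
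\[
\sum_{i:\,r\le t_i<r+1}b_ib_i'\preceq36e^2\,\bI,\qquad
\int_{\mR}\xi^2e^{-\xi^2}\|\widehat b(\xi)\|^2\,d\xi\ge c_0\|z\|^2.
\]
The constant $c_0$ does not depend on $t_0$.
\end{lem}
\begin{proof}
Lemma \ref{lem:ric}(iii), with $\varphi_i=G(t_i,r)$ and $C=1$, bounds $\sum a_ia_i'$ over the interval by $e^2\bI$. The expansion of $\bO$, or of the sine or cosine, then gives $\|\sum y_ib_i\|\le6e\|y\|$ for sums over that interval. This is the first claim.

The Fourier transforms of $\pi^{-1}(1+\xi^2)^{-1}$ and $\pi^{-1}(1+\xi^2)^{-2}$ are $e^{-|t|}$ and $\frac12(1+|t|)e^{-|t|}$. Lemma \ref{lem:ric}(i)--(ii) therefore gives
\[
\frac1\pi\int\frac{\|\widehat a\|^2}{1+\xi^2}\,d\xi=\|z\|^2,\qquad
\frac1\pi\int\frac{\|\widehat a\|^2}{(1+\xi^2)^2}\,d\xi\ge\frac12\|z\|^2.
\]
The region $|\xi|>2$ contributes at most $\|z\|^2/5$ to the second expression. For $p\ge2$, we have $\widehat a(\xi)=\sum_\omega\bO_\omega'\widehat b(\xi+\omega)$, and so
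\[
\frac{3\pi}{10}\|z\|^2\le\int_{-2}^2\|\widehat a\|^2\,d\xi\le36\int_{1\le|\xi|\le11}\|\widehat b\|^2\,d\xi.
\]
For $p=1$, the identity $\cos^2+\sin^2=1$ gives the same bound for at least one of the two choices. That choice serves every $\theta$, because $z$ is unique up to scale. The second claim follows.
\end{proof}

\subsection{Efficiency bound for the pmf distance}
\begin{thm}\label{thm:pmf}
Let $\cF=f$. There are absolute constants $t_0$ and $C$ such that, for all $n\ge p\ge1$, every $\bX$ of rank $p$, and every $\beta_0$, the weights $d_i=t_i^{3/2}\la_i^{-1/2}b_i$ satisfy $\Si(\bD)\preceq C\bJ^{-1}$.
\end{thm}
\begin{proof}
We first bound $\bW$ from below. Convolve $\gamma=\sum_i\partial f(\cdot;\la_i)t_i^{3/2}b_iz_i$ with $f(\cdot;t_0^2/4)$. This replaces $\la_i$ by $t_i^2/4$ and does not increase the norm. Hence
\[
\|\gamma\|^2\ge\frac4{\sqrt\pi}\sum_{i,h}R(t_i,t_h)z_iz_h\,b_i'b_h,\qquad
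R(t,\tau)=\sqrt{\pi t\tau}\,\partial_t\partial_\tau\big\{\kappa(t^2/4,\tau^2/4)\big\}.
\]
The standard expansion of $I_0$, which may be differentiated, gives $\sqrt{2\pi x}\,e^{-x}I_0(x)=1+\eta(x)$ with $\eta^{(j)}(x)=O(x^{-1-j})$ for $x\ge1$ and $0\le j\le4$. Therefore
\begin{align*}
R(t,\tau)&=\Big(\partial_t-\frac1{2t}\Big)\Big(\partial_\tau-\frac1{2\tau}\Big)
\Big[e^{-(t-\tau)^2/4}\{1+\eta(t\tau/2)\}\Big]\\
&=\frac1{\sqrt\pi}\int_{\mR}\xi^2e^{-\xi^2}e^{\ii\xi(t-\tau)}\,d\xi+E(t,\tau).
\end{align*}
The integral term equals $\partial_t\partial_\tau e^{-(t-\tau)^2/4}$. Each remaining term contains a factor $1/t$, $1/\tau$, or $\eta(t\tau/2)$, or a derivative of the last. Thus $E$, $\partial_tE$, $\partial_\tau E$, and $\partial_t\partial_\tau E$ are bounded by $Ct_0^{-1}e^{-|t-\tau|}$ on $[t_0,\infty)^2$, with $C$ free of $t_0$.

Consider a square $[r,r+1)\times[q,q+1)$ with integers $r,q\ge t_0$. The fundamental theorem of calculus in each variable writes $E$ there as a signed mixture of products $\mathrm I(t\ge t_*)\mathrm I(\tau\ge\tau_*)$, with total variation at most $Ct_0^{-1}e^{-|r-q|}$. Let $z^{(r)}$ be the restriction of $z$ to $\{i:r\le t_i<r+1\}$. By the first part of Lemma \ref{lem:rot},
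\[
\Big|\sum_{i,h}E(t_i,t_h)z_iz_h\,b_i'b_h\Big|
\le\frac C{t_0}\sum_{r,q}e^{-|r-q|}\|z^{(r)}\|\|z^{(q)}\|\le\frac C{t_0}\|z\|^2.
\]
By its second part, the integral term contributes at least $c_0\|z\|^2/\sqrt\pi$. Fixing a sufficiently large absolute $t_0$ gives $\bW\succeq\bJ/C$.

We next bound $\Om$, allowing $C$ to depend on this $t_0$. Lemma \ref{lem:var} for $\la\le1$, and the second moment for $\la>1$, give
\[
\Var\phi(Y)\le2(\la\wedge1)\,\mE\{\phi(Y)^2+\phi(Y+1)^2\}.
\]
Since $(\la_i\wedge1)t_i^2/\la_i\le4+t_0^2$, it follows from (\ref{eq:omega}) that
\[
\theta'\Om\theta\le C\sum_k\sum_it_if(k;\la_i)\big[\{b_i'\gamma(k)\}^2+\{b_i'\gamma(k+1)\}^2\big].
\]
Stirling's bound and the inequality $k\log(k/\la)-k+\la\ge(\sqrt k-\sqrt\la)^2$ yield
\[
f(k;\la)\le(k+1)^{-1/2}e^{-(\sqrt k-\sqrt\la)^2}.
\]
As $|t_i-2\sqrt{\la_i}|\le t_0$, we get $t_if(k;\la_i)\le Ce^{-|t_i-2\sqrt k|}$. Summing the first bound of Lemma \ref{lem:rot} over unit intervals gives $\sum_it_if(k;\la_i)b_ib_i'\preceq C\bI$ for every $k$. Hence $\Om\preceq C\bW$, and $\Si(\bD)\preceq C\bW^{-1}\preceq C\bJ^{-1}$.
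\end{proof}

\section{Conclusion}
The efficiency of MD estimation in Poisson regression can be arbitrarily poor with the weights inherited from linear regression. With suitable weights and the same number of columns, it is bounded below uniformly over designs, dimensions, and parameters, for both of Kim's distance functions. For the df distance, the best possible guarantee lies between $1/4$ and $3/\pi$ for all linear combinations simultaneously, and between $4/5$ and $3/\pi$ for a prescribed one. We have not determined these two constants exactly, and the constant obtained for the pmf distance is too large for practical use. Sharpening them, and treating the generalized Poisson model, in which the overlap of two observations depends on two parameters, remain open.

\end{document}
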